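# Fixed Modes and Stabilization of Stackelberg Game-Based Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear system with one leader and one follower. The leader measures the state and commits to a linear time-invariant feedback law of any finite order. The follower knows this law and minimizes a quadratic cost, which may be discounted. We assume that the follower's input matrix has full column rank and that the leader's input affects the follower's cost. Three rank tests on the data then determine a set of fixed modes. The main result is that the leader can stabilize the system at a prescribed rate if and only if every fixed mode decays faster than that rate. Static gains suffice for stabilization when there is no discounting, whereas with discounting the required order is unbounded already for two states. Periodic laws need only joint stabilizability by the two inputs. Under controllability and observability, a leader that can stabilize can also approach its team-optimal cost. The key technique is a diagonalization of the follower's spectral density over the Laurent polynomials.

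## 1 Introduction

For a plant with no objective of its own, stabilizability is decided by the Hautus rank test [1]. For several cooperating controllers, Wang and Davison [2] showed that the only obstruction is a set of fixed modes. These modes are also described by a rank test [3], and time-varying feedback can often remove them [4].

A regulator, however, often acts on a system that contains self-interested agents. Zhang and Guo introduced game-based control systems (GBCSs) for this situation and studied the controllability and stabilizability of the agents' Nash equilibrium [5], [6]. Sun, Xu and Zhang [7] (see also [8]) asked for a necessary and sufficient condition under which a leader's state feedback stabilizes a system with one optimizing follower. They stated a criterion in terms of coupled algebraic Riccati equations (AREs), assuming that the follower alone can control the plant. Their follower takes the leader's input sequence as given, so the leader's gain does not enter its costate equation.

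A follower who knows the feedback law will instead take into account that its actions change the leader's later inputs. This is the closed-loop Stackelberg concept. In [9], [10], conditions were given under which strategies with memory attain the leader's team optimum. Threat strategies were constructed in [11], and affine incentives in [12], [13]. These works enforce a chosen outcome. They do not characterize the systems for which some linear law makes the whole loop stable, including the leader's memory. The question is harder when the follower discounts, because optimal play may then be unstable even for a controllable and observable plant [14]. Sufficient stability conditions for open-loop Stackelberg games with time preference appear in [15]. Recently, [16] characterized stability under a given bilinear incentive for a myopic follower and left farsighted followers for future work.

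Motivated by [7], we solve the stabilization problem in the closed-loop Stackelberg sense, for every discount factor and for linear laws of arbitrary order. We assume that the follower's input matrix has full column rank and that the leader affects the follower's cost. The results are as follows.

1. A decay rate is achievable by a time-invariant law exactly when three rank tests hold (Theorem 2). One test detects an obstruction that can occur even if the follower can control the whole state and has a positive definite cost.
2. Under controllability and observability, the infimum of the leader's cost over stabilizing laws is its team-optimal cost, provided one such law exists (Theorem 3).
3. Without discounting, almost every static gain stabilizes as soon as any law does. For any discount factor, a stabilizing periodic law exists exactly when the two inputs together can stabilize the plant (Theorem 4).
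4. With discounting, the dimensions of the problem do not bound the order of a stabilizing law (Proposition 1). Hence no synthesis whose controller order depends only on those dimensions can cover all stabilizable systems.

Section 2 states the problems. Section 3 constructs laws with finite memory, and Section 4 derives the stabilization results. Section 5 gives examples, and Section 6 concludes.

*Notation:* $A^T$ and $A^*$ are the transpose and conjugate transpose. For a real rational matrix, $G^\sim(w)=G(1/w)^T$, and its normal rank is its rank at all but finitely many points. We write $\mathcal L=\mathbb R[w,w^{-1}]$. A square matrix $\Theta$ over $\mathcal L$ is *paraunitary* if $\Theta^\sim\Theta=I$. For a sequence $v$, put $\hat v(w)=\sum_{k\ge0}v_kw^k$. The space of such series with square-summable coefficients is $H^2$, and $[\,\cdot\,]_+$ keeps the nonnegative powers of a Laurent series on the unit circle.

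## 2 Problem Formulation

Consider the GBCS
$$x_{k+1}=Ax_k+B_1u^1_k+B_2u^2_k, \tag{2.1}$$
with state $x_k\in\mathbb R^n$, follower's input $u^1_k\in\mathbb R^{m_1}$ and leader's input $u^2_k\in\mathbb R^{m_2}$, where $m_1,m_2\ge1$. The follower's cost is
$$J_1=\sum_{k=0}^\infty\beta^k\big(x_k^TQ_1x_k+u_k^{1T}R_{11}u^1_k+u_k^{2T}R_{12}u^2_k\big), \tag{2.2}$$
with $Q_1\ge0$, $R_{11}>0$, $R_{12}\ge0$ and $0<\beta\le1$. Both players know these data. Put
$$B=[B_1\ \ B_2],\qquad u_k=(u^1_k,u^2_k),\qquad m=m_1+m_2,\qquad R=\operatorname{diag}(R_{11},R_{12}).$$

The leader announces a *law* of some order $d\ge0$,
$$\xi_{k+1}=A_c\xi_k+B_cx_k,\qquad u^2_k=C_c\xi_k+Kx_k,\qquad \xi_k\in\mathbb R^d. \tag{2.3}$$
The cost and the admissible laws of [7] correspond to $\beta=1$ and $d=0$.

Let $s_k=(x_k,\xi_k)$. Given $s_0$, the follower minimizes $J_1$ over all sequences $u^1$, subject to (2.1) and (2.3). This is a standard linear-quadratic problem [17]. If its value is finite for every $s_0$, the minimizer is unique and is a constant linear feedback of $s_k$, given by the smallest positive semidefinite solution of an ARE. We write the resulting closed loop as $s_{k+1}=\mathcal Fs_k$.

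**Definition 1.** A law *achieves the rate* $\rho\in(0,1]$ if the follower's value is finite for every $s_0$ and all eigenvalues of $\mathcal F$ have modulus less than $\rho$. It is *stabilizing* if it achieves the rate $1$.

Stability is required for every $\xi_0$, since disturbances to the plant also move the leader's memory.

**Problem 1.** Find a necessary and sufficient condition for some law to achieve a given rate $\rho$.

As in [7], the leader may also have a cost
$$J_2=\sum_{k=0}^\infty\big(x_k^TQ_2x_k+u_k^TR_2u_k\big),\qquad Q_2\ge0,\quad R_2=\operatorname{diag}(R_{21},R_{22})>0 .$$

**Problem 2.** Find the infimum of $J_2$ over stabilizing laws and linear initializations $\xi_0=\Xi x_0$.

We make two assumptions.

**Assumption 1.** $B_1$ has full column rank.

**Assumption 2.** $R_{12}\ne0$, or $Q_1A^jB_2\ne0$ for some $j\ge0$.

**Remark 1.** If $B_1\neq0$, Assumption 1 is a normalization, because the follower uses only the $R_{11}$-orthogonal complement of $\ker B_1$. If Assumption 2 fails, the leader acts only on states that are unobservable in $J_1$. The follower's response, when its value is finite, is then a feedback $u^1_k=K^1x_k$ independent of the law. Problem 1 reduces to the Hautus test for $(A+B_1K^1,B_2)$.

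## 3 Finite-Memory Results

In this section we work with an auxiliary system
$$x_{k+1}=Fx_k+Be_k,\qquad y_k=Cx_k+De_k,\qquad e_k\in\mathbb R^m, \tag{3.1}$$
in which the follower's cost is $\sum_{k\ge0}|y_k|^2$. Let $E=[I_{m_1}\ \ 0]^T\in\mathbb R^{m\times m_1}$. We suppose that $DE$ is injective and that all eigenvalues of $F$ have modulus less than some $\sigma\le1$. Define
$$N(w)=D+wC(I-wF)^{-1}B,\qquad \Phi=N^\sim N,\qquad \mathbb A=\{w:\sigma\le|w|\le1/\sigma\}.$$
The polynomial $\chi(w)=\det(I-wF)$ has no zero in $|w|\le1/\sigma$. Call a function *$\sigma$-stable* if it is holomorphic in a neighborhood of this disc. Thus $\hat v$ is $\sigma$-stable exactly when $v_k=O(\sigma_1^k)$ for some $\sigma_1<\sigma$.

The leader chooses a real $m\times m_1$ polynomial matrix $V(w)=\sum_{j=0}^gV_jw^j$ with $V(0)=E$ and imposes
$$e_k=\sum_{j=0}^gV_jv_{k-j}. \tag{3.2}$$
The initial data are $x_0,v_{-1},\dots,v_{-g}$, and the follower chooses $v_0,v_1,\dots$. The condition $V(0)=E$ says that the leader's part of $e_k$ depends only on the past.

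**Theorem 1.** *Suppose that*

1. *the normal rank of $N$ exceeds $m_1$;*
2. *$\operatorname{rank}N(w)\ge m_1$ for $|w|\le1$;*
3. *$\operatorname{rank}\Phi(w)\ge m_1$ for $w\in\mathbb A$.*

*Then $V$ can be chosen so that, for all initial data, the follower has a finite value and a unique minimizer, for which $\hat v$ and $\hat x$ are $\sigma$-stable.*

*Suppose also that the eigenvalues $\mu$ of $F$ are distinct and nonzero and satisfy $\operatorname{rank}N(\mu)>m_1$. Then we can arrange in addition that the minimizer is $v=0$ whenever $v_{-1}=\dots=v_{-g}=0$.*

The proof has three steps. We first solve the follower's problem, then diagonalize $\Phi$, and finally construct $V$. Two standard facts are used.

**(SF) Spectral factorization** [18]. If $G$ is a real polynomial matrix of full column normal rank, then $G^\sim G=\Delta^\sim\Delta$ for a square real polynomial matrix $\Delta$ with $\det\Delta(w)\ne0$ for $|w|<1$. (The factor with $\Delta(0)>0$ is unique, hence real.)

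**(DC) Dimension count.** Let $Y$ be a complex constructible set and $\mathcal Z\subset Y\times\mathbb C^p$ a constructible set. Suppose each nonempty fiber of $\mathcal Z$ over $Y$ has codimension greater than $\dim Y$ in $\mathbb C^p$. Then $\dim\mathcal Z<p$. The projection of $\mathcal Z$ to $\mathbb C^p$ therefore lies in the zero set of a nonzero polynomial and misses almost every point of $\mathbb R^p$.

### 3.1 The optimization of the follower

Put $M=NV$. Then $\hat y=y^0+M\hat v$, where $y^0$ is the response to the initial data when $v_k=0$ for $k\ge0$. Both $M$ and $y^0$ are $\sigma$-stable.

**Lemma 1.** *Suppose that*

*(a) $M(w)$ is injective for $|w|\le1$;*

*(b) $M^\sim M$ is nonsingular on $\mathbb A$.*

*Then the follower has a finite value and a unique minimizer, for which $\hat v$ and $\hat x$ are $\sigma$-stable. The minimizer is zero if $[M^\sim y^0]_+=0$.*

**Proof.** By (a) and the Smith form of the polynomial matrix $\chi M$, the matrix $M$ has a rational left inverse without poles in $|w|\le1$. So the cost is finite exactly when $\hat v\in H^2$.

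Apply (SF) to $\chi M$ and divide the factor by $\chi$. This gives $M^\sim M=\Delta^\sim\Delta$, with $\Delta$ $\sigma$-stable and nonsingular in $|w|<1$. Both $\Delta$ and $\Delta^\sim$ are finite on $\mathbb A$, so (b) makes $\Delta$ nonsingular there too. Hence $\Delta^{-1}$ is $\sigma$-stable, and multiplication by $\Delta$ is a bijection of $H^2$.

Let $\Psi=M\Delta^{-1}$ and $f=[\Psi^\sim y^0]_+$. Since $\Psi^\sim\Psi=I$,
$$\|y^0+M\hat v\|^2=\|\Delta\hat v+f\|^2+\|y^0\|^2-\|f\|^2 .$$
The unique minimizer is $\hat v=-\Delta^{-1}f$. The function $\Psi^\sim y^0$ is holomorphic near $\mathbb A$, so $f$ is $\sigma$-stable. Therefore $\hat v$ and $\hat x$ are $\sigma$-stable. Finally, if $[M^\sim y^0]_+=0$, then $y^0$ is orthogonal to $MH^2$ and $v=0$ is optimal. ∎

### 3.2 The diagonalization of the spectral density

Condition (b) is the difficult one. It excludes the zeros of a single determinant from a whole annulus, which a generic choice of $V$ does not ensure. We obtain it from an analogue of Givens rotations modulo a polynomial. The next lemma is of strong approximation type, and we prove it directly.

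**Lemma 2.** *Let $\delta$ be a real polynomial with no zero in $|w|<1$. For every $c\in\mathcal L^2$ there is a paraunitary $2\times2$ matrix $\Theta$ such that $\delta$ divides the second entry of $\Theta c$ in $\mathcal L$.*

**Proof.** We may assume that $\delta$ is nonconstant and $c\neq0$. After dividing by their greatest common divisor, we may assume that the entries of $c$ are coprime.

The quotient $\mathcal R=\mathcal L/\delta\mathcal L$ is a finite-dimensional real algebra. Its units are the elements that vanish at no zero of $\delta$. Let $X\subset\mathcal R^2$ consist of the vectors that vanish at no zero of $\delta$. Its complement is a finite union of real subspaces of codimension at least two, so $X$ is open and connected.

The maps $c\mapsto\eta\Theta c$, with $\eta$ a unit of $\mathcal R$ and $\Theta$ paraunitary, form a group acting on $X$. We show that every orbit is open. Then there is only one orbit, it contains $(1,0)^T$, and the lemma follows.

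Fix an element of $X$. We first choose a representative $c=(a,b)^T\in\mathcal L^2$ for which $\nu=c^\sim c$ is a unit of $\mathcal R$. Let $\omega$ be a zero of $\delta$. If $|\omega|=1$, then $\nu(\omega)=|c(\omega)|^2>0$. If $|\omega|>1$, then $\delta(1/\omega)\ne0$. By Lagrange interpolation we can add to $c$ a real polynomial multiple of $\delta$ so that $c(1/\omega)=\overline{c(\omega)}$ for all these $\omega$. Again $\nu(\omega)=|c(\omega)|^2>0$.

Put $c_\perp=(b^\sim,-a^\sim)^T$. Then $c_\perp^\sim c=0$ and $\det[c\ \ c_\perp]=-\nu$, so $c,c_\perp$ is a basis of $\mathcal R^2$. Let
$$\mathfrak g=\{\Omega\in\mathcal L^{2\times2}:\ \Omega^\sim=-\Omega,\ \operatorname{tr}\Omega=0\}.$$
For $h\in\mathcal L$, the matrix $hc_\perp c^\sim-h^\sim c\,c_\perp^\sim$ lies in $\mathfrak g$ and maps $c$ to $h\nu c_\perp$. Consequently
$$\mathcal R^2=\mathcal Rc+\mathfrak gc. \tag{3.3}$$

The real vector space $\mathfrak g$ is spanned by the matrices $G_j$ and $OG_jO^T$, $j\in\mathbb Z$, where
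$$G_j=\begin{bmatrix}0&w^j\\-w^{-j}&0\end{bmatrix},\qquad O=\frac1{\sqrt2}\begin{bmatrix}1&1\\-1&1\end{bmatrix}.$$
Indeed, the $G_j$ span the elements with zero diagonal. The first diagonal entry of $OG_jO^T$ is $(w^j-w^{-j})/2$, and these entries span $\{p\in\mathcal L:p^\sim=-p\}$.

Each spanning matrix $\Omega$ satisfies $\Omega^2=-I$, so $I\cos t+\Omega\sin t$ is paraunitary for real $t$. By (3.3), finitely many of them, $\Omega_1,\dots,\Omega_l$, satisfy $\mathcal R^2=\mathcal Rc+\sum_i\mathbb R\Omega_ic$. The map
$$(\eta,t_1,\dots,t_l)\longmapsto\eta\prod_{i=1}^l(I\cos t_i+\Omega_i\sin t_i)\,c$$
then has a surjective derivative at $(1,0,\dots,0)$. So the orbit of $c$ contains a neighborhood of $c$. ∎

For related congruence results, over polynomial rings and over their semi-local localizations, see [19] and [20]. We need the following version over $\mathcal L$.

**Lemma 3.** *Let $G$ be a real polynomial matrix with $m$ columns and normal rank $q\geq1$. There are $Z\in GL_m(\mathcal L)$ and nonzero real polynomials $\delta_1\mid\delta_2\mid\dots\mid\delta_q$ such that*
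$$Z^\sim G^\sim GZ=\operatorname{diag}(\delta_1^\sim\delta_1,\dots,\delta_q^\sim\delta_q,0,\dots,0). \tag{3.4}$$

**Proof.** Unimodular column operations reduce the claim to the case $q=m$. By (SF), $G^\sim G=\Delta^\sim\Delta$. Write the Smith form as $\Delta=U_1\Lambda U_2$, with $U_1,U_2$ unimodular and $\Lambda=\operatorname{diag}(\delta_1,\dots,\delta_q)$. The polynomial $\delta_q$ has no zero in $|w|<1$.

Starting from $U_1$, take $j=1,\dots,q-1$ in turn. For each $i>j$, apply Lemma 2 to rows $j$ and $i$ to make entry $(i,j)$ divisible by $\delta_q$. This preserves the divisibilities already obtained. We get a paraunitary $\Theta$ such that $\delta_q$ divides every entry of $\Theta U_1$ below the diagonal.

The matrix $U_3=\Lambda^{-1}\Theta U_1\Lambda$ has entries $(\Theta U_1)_{ij}\delta_j/\delta_i$, which all lie in $\mathcal L$. Its determinant is a unit of $\mathcal L$. Since $\Theta\Delta=\Lambda U_3U_2$, we can take $Z=(U_3U_2)^{-1}$. ∎

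### 3.3 The design of the leader

**Proof of Theorem 1.** Apply Lemma 3 to $G=\chi N$. At each $w\in\mathbb A$, hypothesis 3 shows that at least $m_1$ diagonal entries of (3.4) are nonzero. By divisibility, the first $m_1$ are nonzero. Take the first $m_1$ columns of $Z$ and multiply them by a power of $w$ to obtain a polynomial matrix $W_0$. Then
$$W_0^\sim\Phi W_0\ \text{ is nonsingular on }\mathbb A. \tag{3.5}$$

Next we fix interpolation data $\psi$ and $V_\circ$. For the first assertion, let $\psi(w)=w$ and $V_\circ=E$.

For the second, let $\psi(w)=w\det(wI-F)$, and let $x_\mu$ be an eigenvector of $F$ for $\mu$. Since $\operatorname{rank}N(\mu)>m_1$, there is an $m\times m_1$ matrix $V_\circ(\mu)$ such that
$$N(\mu)V_\circ(\mu)\ \text{ is injective},\qquad (Cx_\mu)^TN(\mu)V_\circ(\mu)=0. \tag{3.6}$$
Choose real values at real eigenvalues and conjugate values at conjugate ones. Interpolate them, together with $V_\circ(0)=E$, by a real polynomial matrix $V_\circ$.

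In both cases all zeros of $\psi$ lie in $|w|<\sigma$. Consider
$$V=V_\circ+\psi W,$$
where $W$ ranges over the real polynomial matrices of degree at most $\deg W_0$. Every such $V$ has $V(0)=E$.

*Condition (b) holds on a nonempty open set of $W$.* For $W=tW_0$ and $t\to\infty$,
$$t^{-2}V^\sim\Phi V\longrightarrow\psi^\sim\psi\,W_0^\sim\Phi W_0$$
uniformly on $\mathbb A$. The limit is nonsingular there by (3.5). So (b) holds for large $t$, and it is an open condition because $\mathbb A$ is compact.

*Condition (a) holds for almost every $W$.* At the zeros of $\psi$ it follows from the injectivity of $DE$ and from (3.6). Now allow complex coefficients in $W$. If $\chi(w)\psi(w)\ne0$ and $0\ne p\in\mathbb C^{m_1}$, the affine map $W\mapsto V(w)p$ is onto $\mathbb C^m$. The equation $N(w)V(w)p=0$ therefore has codimension $\operatorname{rank}N(w)$.

The pairs $(w,[p])\in\mathbb C\times\mathbb P^{m_1-1}$ of this kind with $\operatorname{rank}N(w)>m_1$ form a set of dimension $m_1$, so (DC) applies to them. By hypothesis 1, only finitely many points of $|w|\le1$ remain. At each of them, $[p]$ ranges over a set of dimension $m_1-1$, while the codimension is at least $m_1$ by hypothesis 2. So (DC) applies again.

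Some $W$ therefore satisfies both (a) and (b), and Lemma 1 gives the first assertion.

For the second, let $v_{-1}=\dots=v_{-g}=0$ and $x_0=x_\mu$. Then $y^0=Cx_\mu/(1-\mu w)$. For $k\ge0$, the coefficient of $w^k$ in $M^\sim y^0$ is $\mu^kM(\mu)^TCx_\mu$, which vanishes by (3.6). The vectors $x_\mu$ span $\mathbb C^n$, so $[M^\sim y^0]_+=0$ for every $x_0$. By Lemma 1 the minimizer is zero. ∎

## 4 Stabilization Results

We return to the GBCS (2.1)–(2.2). With $S=B_1R_{11}^{-1}B_1^T$, define
$$\mathcal O(z)=\begin{bmatrix}zI-A&-B_2\\Q_1&0\\0&R_{12}\end{bmatrix},\qquad
\mathcal H(z)=\begin{bmatrix}zI-A&-B_2&S\\-\beta zQ_1&0&I-\beta zA^T\\0&R_{12}&B_2^T\end{bmatrix}.$$

**Definition 2.** A number $z\in\mathbb C$ is a *fixed mode* if at least one of the following holds:

- (F1) $\operatorname{rank}[zI-A\ \ B]<n$;
- (F2) $\operatorname{rank}\mathcal O(z)<n$;
- (F3) $0<|z|\le\beta^{-1/2}$ and $\operatorname{rank}\mathcal H(z)<2n$.

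The main result answers Problem 1.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\rho\le1$. Some law (2.3) achieves the rate $\rho$ if and only if every fixed mode satisfies $|z|<\rho$. Moreover, every fixed mode is an eigenvalue of $\mathcal F$ under every stabilizing law.*

**Proof.** We first remove the discount. Multiply $x_k$, $\xi_k$ and $u_k$ by $\beta^{k/2}$. This multiplies $A,B,A_c,B_c$ and $\mathcal F$ by $\sqrt\beta$ and makes $J_1$ undiscounted. Scaling block rows and columns of the three pencils shows that the fixed modes are also multiplied by $\sqrt\beta$. So we may take $\beta=1$ and replace $\rho$ by $\sigma=\rho\sqrt\beta$. We call this the *normalized* problem.

In it, $(x,u^2,\lambda)\in\ker\mathcal H(z)$ exactly when, with $u^1=-R_{11}^{-1}B_1^T\lambda$,
$$zx=Ax+Bu,\qquad \lambda=z(Q_1x+A^T\lambda),\qquad Ru+B^T\lambda=0. \tag{4.1}$$

*Necessity.* Fix a stabilizing law and a fixed mode $z$. It suffices to show that $z$ is an eigenvalue of $\mathcal F$. We allow complex trajectories, whose cost is the sum of the costs of their real and imaginary parts.

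In case (F1), some $p\ne0$ satisfies $p^Tx_{k+1}=zp^Tx_k$ for all inputs, and the claim follows.

In cases (F2) and (F3), the kernel of $\mathcal O(z)$, respectively $\mathcal H(z)$, has dimension at least $m_2+1$. Append an unknown $\xi\in\mathbb C^d$ to a kernel vector and impose the $d+m_2$ equations
$$z\xi=A_c\xi+B_cx,\qquad u^2=C_c\xi+Kx. \tag{4.2}$$
A nonzero solution remains. Put $s=(x,\xi)$.

In case (F2), $s\ne0$, since otherwise $u^2=0$ as well. With $u^1_k=0$, the trajectory $s_k=z^ks$ is feasible and has zero cost. It is therefore optimal, and $\mathcal Fs=zs$.

In case (F3), suppose first that $s=0$. Then $u^2=0$ and $B_1u^1=0$, so $u=0$ and $\lambda\neq0$. By (4.1), $B^T\lambda=0$ and $A^T\lambda=z^{-1}\lambda$. Thus $1/z$ satisfies (F1) and is an eigenvalue of $\mathcal F$. This is impossible because $|1/z|\ge1$.

So $s\ne0$, and $z^ks$ is a feasible trajectory with input $z^ku$. For any trajectory $(x'_k,u'_k)$ of (2.1), equations (4.1) give
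$$\bar z^k\big(x^*Q_1x'_k+u^*Ru'_k\big)=\bar z^{k-1}\lambda^*x'_k-\bar z^k\lambda^*x'_{k+1}. \tag{4.3}$$
If $|z|=1$, take $(x'_k,u'_k)=z^k(x,u)$. The right side vanishes, so this trajectory has zero cost and is optimal.

If $|z|<1$, let $(x'_k,u'_k)$ be the optimal trajectory from $s$ minus $z^k(x,u)$. It decays exponentially and has $x'_0=0$, so (4.3) sums to zero over $k\ge0$. The optimal cost is therefore the cost of $z^k(x,u)$ plus the cost of $(x',u')$. Hence $z^k(x,u)$ is optimal. In both cases $\mathcal Fs=zs$.

*Sufficiency.* Since (F1) fails for $|z|\ge\sigma$, there is a matrix $L$ such that $F=A+BL$ has all its eigenvalues in $|z|<\sigma$. Put
$$e_k=u_k-Lx_k,\qquad C=\begin{bmatrix}Q_1^{1/2}\\R^{1/2}L\end{bmatrix},\qquad D=\begin{bmatrix}0\\R^{1/2}\end{bmatrix}.$$
This gives a system (3.1) with $J_1=\sum|y_k|^2$ and $DE$ injective. We verify the hypotheses of Theorem 1.

Let $0<|w|\le1/\sigma$ and $z=1/w$. The formulas $x=(zI-F)^{-1}Be$ and $u=Lx+e$ give a bijection from $e\in\mathbb C^m$ to the solutions of $zx=Ax+Bu$. Moreover $N(w)e=(Q_1^{1/2}x,R^{1/2}u)$. This vanishes exactly when $u^1=0$ and $(x,u^2)\in\ker\mathcal O(z)$. Comparing the dimensions of the kernels gives
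$$\operatorname{rank}N(w)=m_1+\operatorname{rank}\mathcal O(1/w)-n. \tag{4.4}$$

For $w\in\mathbb A$, put $\lambda=z(I-zF^T)^{-1}(Q_1x+L^TRu)$. Then $\Phi(w)e=Ru+B^T\lambda$, and $\lambda$ is the unique solution of
$$\lambda=z\big(Q_1x+A^T\lambda+L^T(Ru+B^T\lambda)\big).$$
So $\ker\Phi(w)$ is isomorphic to the solution space of (4.1), and
$$\operatorname{rank}\Phi(w)=m_1+\operatorname{rank}\mathcal H(1/w)-2n. \tag{4.5}$$

Away from the eigenvalues of $A$,
$$\operatorname{rank}\mathcal O(z)=n+\operatorname{rank}\begin{bmatrix}Q_1(zI-A)^{-1}B_2\\R_{12}\end{bmatrix}. \tag{4.6}$$
By Assumption 2, this exceeds $n$ for all but finitely many $z$. Thus (4.4) gives hypothesis 1. It also gives hypothesis 2 for $w\ne0$, because (F2) fails for $|z|\ge1$. At $w=0$ we use the injectivity of $DE$. Since (F3) fails for $\sigma\le|z|\le1$, equation (4.5) gives hypothesis 3 for $1\le|w|\le1/\sigma$. The identity $\Phi(1/w)=\Phi(w)^T$ extends it to $\mathbb A$.

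Take $V$ from Theorem 1. Split $L$ and $V_j$ into their first $m_1$ and last $m_2$ rows, marked by superscripts. Then (3.2) becomes
$$v_k=u^1_k-L^1x_k-\sum_{j=1}^gV^1_jv_{k-j},\qquad u^2_k=L^2x_k+\sum_{j=1}^gV^2_jv_{k-j}. \tag{4.7}$$
For given initial data, choosing $u^1$ is the same as choosing $v$.

It remains to put (4.7) in the form (2.3). The vector $\zeta_k=(v_{k-1},\dots,v_{k-g})$ obeys a recursion $\zeta_{k+1}=A'\zeta_k+B'x_k+E'u^1_k$. Let $B_1^+$ be a left inverse of $B_1$, and set
$$\xi_k=\zeta_k-E'B_1^+x_k. \tag{4.8}$$
The input $u^1_k$ cancels in the recursion for $\xi_k$, so we obtain a law (2.3). By Theorem 1, $\hat s$ is $\sigma$-stable for every $s_0$. Hence this law achieves the rate $\sigma$. ∎

**Remark 2.** Equations (4.1) are the optimality conditions of a follower who controls both inputs. Suppose $Q_1>0$, $R_{12}>0$ and $(A,B)$ is controllable, and let $F_0$ be that follower's optimal closed-loop matrix. The fixed modes are then the nonzero eigenvalues of $F_0$ of geometric multiplicity greater than $m_2$. Such an eigenspace always contains a motion that obeys the leader's $m_2$ feedback equations, and the follower has no reason to leave it. In particular, if $F_0$ has distinct eigenvalues, a single scalar leader input achieves every rate.

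We next answer Problem 2. Enforcing the team optimum through memory is the idea of [9]–[12]. The point here is that it is compatible with Definition 1.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let all fixed modes lie in $|z|<1$.*

*(a) Suppose the eigenvalues $\mu$ of $A+BL$ are distinct and satisfy $0<|\mu|<1$ and $\operatorname{rank}\mathcal O(1/(\beta\mu))>n$. Then there are a stabilizing law and a matrix $\Xi$ such that, with $\xi_0=\Xi x_0$, the follower's optimal response produces $u_k=Lx_k$ for all $k$ and $x_0$.*

*(b) Suppose $(A,B)$ is controllable and $(A,Q_2^{1/2})$ is observable. Then the infimum in Problem 2 is $x_0^TPx_0$, where $P$ is the stabilizing solution of*
$$P=Q_2+A^TPA-A^TPB(R_2+B^TPB)^{-1}B^TPA .$$
*It is attained if $L_\star=-(R_2+B^TPB)^{-1}B^TPA$ satisfies the conditions in (a).*

**Proof.** (a) Use this $L$ in the sufficiency proof above, with $\sigma=\sqrt\beta$. The normalized matrix $F$ has eigenvalues $\sqrt\beta\mu$, and (4.4) gives $\operatorname{rank}N(\sqrt\beta\mu)>m_1$. By the second part of Theorem 1, $\zeta_0=0$ leads to $v=0$ and hence to $e=0$. By (4.8), $\zeta_0=0$ is a linear initialization of $\xi_0$.

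(b) The number $x_0^TPx_0$ is the minimum of $J_2$ over both inputs, so it is a lower bound. By (4.6), only finitely many $\mu$ are zero or violate the rank condition in (a). The gains $L$ for which $A+BL$ has one of these eigenvalues, or a multiple eigenvalue, form an algebraic set. This set is proper by pole placement. So gains satisfying (a) accumulate at the stabilizing gain $L_\star$, and their costs tend to $x_0^TPx_0$. ∎

Finally, we consider static laws and *periodic* laws, in which the four matrices in (2.3) are periodic in $k$. A periodic law is stabilizing if, for every $s_0$, the follower's value is finite and the optimal $s_k$ decays exponentially. Part (b) below parallels [4].

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) For $\beta=1$, a stabilizing static law $u^2_k=Kx_k$ exists if and only if*
$$\operatorname{rank}[zI-A\ \ B]=n\quad\text{and}\quad\operatorname{rank}\mathcal O(z)\ge n\qquad\text{for all }|z|\ge1 .$$
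*In that case almost every $K$ is stabilizing.*

*(b) For any $\beta\in(0,1]$, a stabilizing periodic law exists if and only if $(A,B)$ is stabilizable.*

**Proof.** (a) Necessity follows from Theorem 2. For sufficiency, the follower faces the pair $(A+B_2K,B_1)$ with state weight $Q_1+K^TR_{12}K$. Its optimal loop is stable if this problem is stabilizable and detectable [17].

If stabilizability fails, there are $|z|\ge1$ and $p\ne0$ with
$$B_1^Tp=0,\qquad K^TB_2^Tp=(zI-A^T)p.$$
The first rank condition forces $B_2^Tp\ne0$. The pairs $(z,[p])$ with $B_1^Tp=0$ and $B_2^Tp\neq0$ form a set of dimension at most $n-m_1<n$. Each imposes $n$ independent equations on $K$.

If detectability fails, there are $|z|\ge1$ and $(x,u^2)\in\ker\mathcal O(z)$ with $x\ne0$ and $Kx=u^2$. Consider all $z$ with $\operatorname{rank}\mathcal O(z)\ge n$. The kernel has dimension at most $m_2$, and by (4.6) at most $m_2-1$ outside a finite set. So the pairs $(z,[x:u^2])$ form a set of dimension less than $m_2$. Each imposes $m_2$ independent equations on $K$.

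By (DC), almost every real $K$ avoids both failures.

(b) Necessity is clear. For sufficiency, normalize with $\sigma=\sqrt\beta$ and construct (3.1) as in Theorem 2. This uses only the stabilizability of $(A,B)$. By (4.4) and (4.6), the normal rank of $N$ exceeds $m_1$. So does that of $\Phi$, which equals $N^*N$ on the unit circle. Let $\kappa$ be the finite number of points at which $N$ or $\Phi$ has rank at most $m_1$.

Group time into blocks of length $\tau>\kappa(m_1+1)$. The blocked system has the form (3.1), with $F^\tau$, $\sigma^\tau$ and $\tau m_1$ in place of $F$, $\sigma$ and $m_1$. Its feedthrough from the follower's inputs is block triangular with diagonal blocks $DE$, hence injective.

For $w\ne0$, use the discrete Fourier basis $(\omega^{-k})_{k=0}^{\tau-1}$, $\omega^\tau=w$. In this basis the blocked transfer matrix and density are
$$\bigoplus_{\omega^\tau=w}N(\omega)\qquad\text{and}\qquad\bigoplus_{\omega^\tau=w}\Phi(\omega).$$
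On the regions required by Theorem 1, both have rank at least $(\tau-\kappa)(m_1+1)>\tau m_1$. So Theorem 1 applies to the blocked system. Written in the original time, its conclusion is (4.7) with finitely many $\tau$-periodic coefficients. The substitution (4.8) turns this into a stabilizing periodic law. ∎

## 5 Numerical Examples

**Example 1.** Take the data of [7]: $\beta=A=B_2=Q_1=Q_2=R_{12}=R_{21}=1$, $B_1=2$, $R_{11}=0.6$ and $R_{22}=6.2$. There are no fixed modes. In Theorem 3,
$$P\approx1.2002,\qquad L_\star\approx(-0.4004,\,-0.0323)^T,\qquad \mu\approx0.1668 .$$
For $V(w)=(1,\theta w)^T$, condition (3.6) gives $\theta\approx-5.238$. Lemma 1 applies with $\sigma=1$, because $N(w)$ is injective on the closed unit disc. With rounded coefficients, the law is
$$u^2_k=-0.0323\,x_k-5.238\,(u^1_{k-1}+0.4004\,x_{k-1}),$$
where the last term is omitted at $k=0$. The exact law is stabilizing and attains the team optimum, about $1.2002\,x_0^2$. The value reported in [7], under its solution concept, is $1.2044\,x_0^2$.

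**Example 2.** For $0\le\varepsilon\le1$, let $m_2=1$ and
$$\beta=\tfrac1{16},\quad A=B_1=4I_2,\quad B_2=0,\quad Q_1=\operatorname{diag}\big(\tfrac12,\tfrac12+\varepsilon\big),\quad R_{11}=I_2,\quad R_{12}=1 .$$
The leader cannot move the plant and can only impose a cost on the follower. After normalization, $A=B_1=I$ and $\sigma=1/4$. Put
$$\phi_1(z)=\tfrac52-z-z^{-1},\qquad\phi_2=\phi_1+\varepsilon .$$
Conditions (F1) and (F2) never hold. By (4.1), for $z\ne0$ the kernel of $\mathcal H(z)$ is isomorphic to that of $\operatorname{diag}(\phi_1(z),\phi_2(z))$.

For $\varepsilon=0$, the normalized problem has the fixed mode $1/2$, so the original one has the fixed mode $2$. No time-invariant law stabilizes it, although $B_1$ is invertible and $Q_1>0$. For $\varepsilon>0$ there are no fixed modes, but the required order grows as $\varepsilon\to0$. A similar effect is known for stabilization by stable compensators [21].

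**Proposition 1.** *For $0<\varepsilon\le1$, the least order $d(\varepsilon)$ of a stabilizing law in Example 2 satisfies*
$$\log_8(1/\varepsilon)-2\le d(\varepsilon)\le\lceil\log_2(47/\varepsilon)\rceil .$$

**Proof.** Write the transfer matrix of a normalized law of order $d$ as $[\gamma_1\ \ \gamma_2]/\alpha$, where $\alpha(z)=\det(zI-A_c)$ and $\deg\gamma_i\le d$. Suppose the follower's value is finite, and let $\pi(z)=\det(zI-\mathcal F)$. The open-loop characteristic polynomial is $(z-1)^2\alpha$. Taking determinants in the return-difference identity for the follower's ARE [17] gives
$$\alpha^\sim\alpha\,\phi_1\phi_2+\gamma_1^\sim\gamma_1\,\phi_2+\gamma_2^\sim\gamma_2\,\phi_1=c\,\pi^\sim\pi \tag{5.1}$$
for a constant $c>0$.

*Lower bound.* For a stabilizing law, the $d+2$ zeros of $\pi$ lie in $|z|<1/4$. On the unit circle $\phi_i\ge1/2$, so (5.1) gives $|\gamma_1|^2\le2c(25/16)^{d+2}$ there. Apply the maximum principle to $\gamma_1(z)$ and $z^d\gamma_1(1/z)$, and evaluate (5.1) at $z=1/2$. This yields
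$$c\left(\tfrac7{16}\right)^{d+2}\le c\,\big|\pi(\tfrac12)\pi(2)\big|=\varepsilon\,\big|\gamma_1(\tfrac12)\gamma_1(2)\big|\le\varepsilon\,2^{d+1}c\left(\tfrac{25}{16}\right)^{d+2}.$$
Hence $\varepsilon\ge2(7/50)^{d+2}\ge8^{-(d+2)}$.

*Upper bound.* Let $d=\lceil\log_2(47/\varepsilon)\rceil$, and let $z_2>2$ be the larger zero of $\phi_2$. Put
$$\gamma_1=\frac{z^d+1}{\sqrt{\varepsilon(2^d+2^{-d}+2)}},\qquad\gamma_2=\frac{z^d-1}{\sqrt{\varepsilon(z_2^d+z_2^{-d}-2)}} .$$
The Laurent polynomial $f=1-\gamma_1^\sim\gamma_1\phi_2-\gamma_2^\sim\gamma_2\phi_1$ vanishes at the four simple zeros of $\phi_1\phi_2$. On the unit circle, $|\gamma_i|^2\le4/45$ and $\phi_i\le11/2$, so $f>0$ there.

By scalar spectral factorization and multiplication by a power of $z$, we can write $f=\alpha^\sim\alpha\,\phi_1\phi_2$, where $\alpha$ is real, has degree $d$ and has all its zeros in $|z|<1$. Realize $[\gamma_1\ \ \gamma_2]/\alpha$ in observer form of order $d$. The joint system is stabilizable by the follower, so its value is finite. The left side of (5.1) is now constant, which forces $\pi=z^{d+2}$. Thus $\mathcal F$ is nilpotent. ∎

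## 6 Conclusion

Under Assumptions 1 and 2, the fixed modes (F1)–(F3) are the only obstruction to stabilizing a two-player GBCS, at any prescribed rate, by a linear time-invariant law that the follower knows and exploits. Necessity comes from counting the follower's preferred motions against the leader's inputs. Sufficiency comes from diagonalizing the follower's spectral density. Periodic laws remove every obstruction to stabilization except uncontrollability.

The existence proof gives no explicit bound on the order of the law, and Proposition 1 shows that any bound must depend on more than the dimensions. Static gains with $\beta<1$, output feedback and several followers are not characterized here.
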